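# RootFix: A Geometric-Mean Law for Votes and Checks in Budget Limited Crowdsourcing with Margins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Find-Fix-Verify workflow, a crowd points to the right answer in two ways: it proposes that answer more often than any other, and it tends to approve it when asked. We ask whether the two signals together are worth more than a constant factor over the better one. They can be worth polynomially more. Assume that the true position and the true correction are the likeliest proposals, and are approved by a majority, each by some margin. We determine the worst-case budget needed for a given small error probability, up to universal constants. When checks are neither too weak nor too cheap, the cost of selecting a candidate is the *geometric mean* of the cost of settling a vote and the cost of checking a single candidate. Our algorithm, RootFix, attains the optimal order without knowing the margins, for any number of candidates and for dependent workers. For locating the mistake with known margins, we also find the leading constant of the error exponent in an explicit limiting regime.

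**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent Systems

**General Terms:** Algorithms, Theory

**Keywords:** crowdsourcing, find-fix-verify, plurality voting, lower bounds

## 1. INTRODUCTION

Open-ended jobs are often crowdsourced by having some workers propose answers and others judge them. In the Find-Fix-Verify (FFV) workflow [2], one group marks a mistake in a sentence, a second corrects the marked position or declares it sound, and a third votes on the corrections. Tran-Thanh *et al.* [17] formalised FFV under a budget and proposed the BudgetFix algorithm for it.

Their model has a redundancy. Its first assumption makes the true position the likeliest Find response, so counting votes eventually locates the mistake. Its second assumption makes it the only position that most Fix workers want to change, so checking the proposed positions also locates it. What is gained by having both?

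Suppose that tasks have unit cost, that the true position leads the vote by a margin $g$, and that checks have a margin $\Delta\ge g$. Voting alone costs about $1/g^2$. Checking alone costs about $1/(g\Delta^2)$, since there may be $1/g$ serious candidates. However, different crowds are responsible for these two costs. With $k$ serious candidates, the error exponent per vote is of order $kg^2$, and the exponent per check is of order $\Delta^2/k$. No value of $k$ makes both smaller than $g\Delta$.

We prove that $1/(g\Delta)$ is the true order of the cost, and extend this law to the whole workflow. Our contributions are as follows.

- We introduce RootFix and bound its error at budget $B$ by $Ce^{-BR/C}$, where $R$ is explicit and $C$ is universal (Theorems 1 and 2). We use margin versions of the three assumptions of [17] and one additional assumption, that the true correction is the likeliest one.
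- We show that, under the same assumptions, every algorithm has worst-case error at least $\frac14e^{-CBR}$ (Theorem 3). In one family of problems, the two signals together cost $\Theta(g^{-3/2})$, while each alone costs $\Omega(g^{-2})$.
- We prove an inequality for vote counts that has a best possible constant and does not involve the number of candidates (Theorem 4). We use it to show that, for locating the mistake with known margins, the geometric-mean law holds with leading constant one in a limiting regime (Theorem 5).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents RootFix, Section 5 proves optimality, and Section 6 concludes.

## 2. RELATED WORK

We group earlier results by the signal that they exploit.

**Selection by Voting.** The Find filter of BudgetFix has the form of the subset selection rule of Gupta and Nagel [9]. Bhattacharyya and Dey [3] show that predicting a plurality winner with margin $g$ takes $\Theta(g^{-2}\ln(1/\delta))$ samples at error $\delta$, for any number of candidates. Sequential certificates for the mode appear in [11, 14]. These models have no checks.

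**Selection by Checking.** With a fixed list of candidates, checking is a best-arm problem [1, 6, 13]. When candidates are drawn from a reservoir in which a fraction $g$ is optimal, de Heide *et al.* [4] obtain the exponent $g\Delta^2$ up to a logarithm. Gong and Sellke [8] treat reservoirs without a gap. In these models, being proposed often is not evidence of being right.

**Workflows with Both Signals.** BudgetFix [17] and its successor Budgeteer [18] divide a budget among phases. The error bound stated for BudgetFix contains no margins, and Theorem 3 shows that a dependence on them is unavoidable. The balance between sampling and verification is also studied for language models, empirically [16], with an exact verifier [5], and through a model of correlated errors [10]. We know of no earlier result that determines the joint worst-case value of a plurality margin and a checking margin.

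Several of our tools are borrowed. Carrying vote counts into a later fitness score comes from [17], and halving with growing effort comes from [6, 13]. We also use a hyperbolic cosine potential as in [15], a randomly perturbed maximum as in [12], Wald's sequential test [19], and a Fano-type argument as in [7].

## 3. PROBLEM DEFINITION

We first recall the workflow and then attach margins to its assumptions.

### 3.1 The Find-Fix-Verify Workflow

A sentence has one mistake, at position $x^t$, with one true correction $y^t$. The sets of positions and corrections are finite but arbitrarily large.

**Find** costs $c^X>0$ and returns a position.

**Fix** costs $c^Y>0$, takes a position, and returns either a correction or No-Fix.

**Verify** costs $c^Z>0$, takes a position and a correction, and accepts or rejects the pair.

### 3.2 Budgets and Margins

The agent chooses tasks adaptively, spends at most $B$, and errs unless it outputs $(x^t,y^t)$. Fix margins $g,h\in(0,\frac14]$ and $\Delta_Y,\Delta_Z\in[0,\frac14]$. All probabilities below are *conditional on the entire past*, so workers may differ and may be influenced by earlier answers.

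**Assumption 1.** Find returns $x^t$ with probability at least $g$, and this probability exceeds that of any other position by at least $g$.

**Assumption 2.** Fix returns a correction with probability at least $(1+\Delta_Y)/2$ at $x^t$, and at most $1/2$ elsewhere.

**Assumption 3.** Verify accepts $(x^t,y^t)$ with probability at least $(1+\Delta_Z)/2$, and any other pair with probability at most $1/2$.

**Assumption 4.** Fix at $x^t$ returns $y^t$ with probability at least $h$, and this probability exceeds that of any other correction by at least $h$.

Assumptions 1–3 quantify those of [17]. The inequalities there are strict, which by continuity does not affect worst-case errors when the margins are positive. Assumption 4 is our addition. Some such condition is needed, because Assumptions 1–3 allow a crowd that never proposes $y^t$.

## 4. THE RootFix ALGORITHM

We first analyse one vote followed by checks, and then nest this procedure. Throughout, $u_+=\max\{u,0\}$, and $C$ denotes a universal constant that may change between occurrences.

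### 4.1 The Selection Procedure

Consider a set of candidates with one correct member $\star$. We call the others rivals. A vote costs $c$ and either names a candidate or abstains. Let $p_n(x)$ be the conditional probability that vote $n$ names $x$. The votes have *margin $g$* if $p_n(\star)\ge g$ and $p_n(\star)-p_n(x)\ge g$ for every $n$ and every rival $x$. Let $N_x$ be the number of votes for $x$ among $N$ votes.

#### 4.1.1 Checks

A *check of rate $\rho$ and constant $A\ge1$* takes a candidate $x$, spends at most a given budget $b$, and returns a score $W\ge0$. Conditionally on the past, it satisfies

$$P(W\ge t)\le Ae^{-t^2}\ \text{ for } x\ne\star,\ t\ge0,\qquad P\big(W<\sqrt{\rho b}\big)\le Ae^{-\rho b}\ \text{ for } x=\star .$$

Suppose that a yes/no task of cost $c'$ says yes with probability at least $(1+\Delta)/2$ for $\star$ and at most $1/2$ for rivals. The *binary check* buys $n=\lfloor b/c'\rfloor$ answers and returns

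$$W=(\#\text{yes}-\#\text{no})_+/\sqrt{2n},$$

with $W=0$ if $n=0$. By the Azuma–Hoeffding inequality, rivals have $P(W\ge t)\le e^{-t^2}$, and $\star$ has $P(W^2<n\Delta^2/8)\le e^{-n\Delta^2/8}$. If $n\ge1$, then $n\ge b/(2c')$. The binary check therefore has rate $\Delta^2/(16c')$ and constant $2$, the case $n=0$ being trivial.

#### 4.1.2 Halving the Tickets

The procedure Select, with budget $B$, buys $N$ votes, where $N$ is the largest power of two not exceeding $B/(2c)$. If $B<2c$, it returns nothing. Each vote becomes a *ticket* held by the candidate that it names. Abstentions give blank tickets, which always rank last.

Round $i=1,\dots,\log_2N$ starts with $N/2^{i-1}$ tickets and proceeds as follows.

1. Check each ticket holder $x$ once, with a budget of $\frac{B}{8N}(3/2)^{i-1}$ times its current number of tickets. Let $W_x$ be the score.
2. Give $x$ the fitness $\sqrt{N_x}+W_x$.
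3. Keep the $N/2^i$ tickets whose holders are fittest, breaking ties arbitrarily.

Select returns the holder of the last ticket, if there is one. The checks cost at most $\frac B8\sum_{i\ge1}(3/4)^{i-1}=B/2$, so the budget is respected. Its performance is governed by

$$\Gamma(g,c,\rho)=\min\left\{\frac gc,\ \max\left\{\frac{g^2}{c},\ \sqrt{\frac{g^2}{c}\cdot\rho}\right\}\right\}.\tag{1}$$

For $g^2/c\le\rho\le1/c$, this is the geometric mean of the voting rate $g^2/c$ and the checking rate $\rho$.

**THEOREM 1.** *With votes of margin $g>0$ and a check of rate $\rho$ and constant $A$, Select fails to return $\star$ with probability at most $CA\exp\{-B\,\Gamma(g,c,\rho)/C\}$.*

The proof needs a bound on lucky rivals that does not depend on how many rivals there are. Put $\Lambda=\sum_{n\le N}p_n(\star)$, a random number in $[gN,N]$.

**LEMMA 1.** *Let $v>0$, $t\ge0$, $\mathcal K_v=\{v/2<\Lambda\le v\}$ and $\alpha=gN/(4\sqrt v)$. Then*

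$$P\big(\mathcal K_v,\ \sqrt{N_\star}\le\sqrt\Lambda-t\big)\le e^{-t^2/8},\tag{2}$$

$$\mathbb E\Big[\mathbb I(\mathcal K_v)\sum_{x\ne\star}N_x\,\mathbb I\big(\sqrt{N_x}\ge\sqrt\Lambda-\alpha+t\big)\Big]\le2Ne^{-t^2/8}.\tag{3}$$

PROOF. Let $M_x=N_x-\sum_np_n(x)$, and let $0\le\lambda\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, vote $n$ multiplies $e^{\pm\lambda M_x}$ by at most $1+\lambda^2p_n(x)$ in conditional expectation. In particular, $\mathbb Ee^{-\lambda M_\star-\lambda^2\Lambda}\le1$. The event in (2) is empty unless $t\le\sqrt v$, and it implies $-M_\star\ge t\sqrt{v/2}$. Markov's inequality with $\lambda=t/\sqrt{8v}$ gives (2).

Next let $\Phi_n=\sum_x(\cosh\lambda M_x-1)$, evaluated after $n$ votes. Using $p_n(x)\le p_n(\star)$ and $\sum_xp_n(x)\le1$, we get

$$\mathbb E[\Phi_n\mid\text{past}]\le\big(1+\lambda^2p_n(\star)\big)\Phi_{n-1}+\lambda^2 .$$

By induction, $\mathbb E[\Phi_Ne^{-\lambda^2\Lambda}]\le\lambda^2N$.

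Put $\mu=\Lambda-gN/2$. On $\mathcal K_v$ we have $v/4\le\mu\le v$ and $\sqrt\mu\le\sqrt\Lambda-\alpha$, and every rival has $\sum_np_n(x)\le\mu$. A rival counted in (3) therefore satisfies $M_x\ge u:=t\sqrt v+t^2$ and $N_x\le v+M_x$. The function $(v+m)/(\cosh\lambda m-1)$ decreases in $m>0$, so the left side of (3) is at most

$$N\,\frac{\lambda^2(v+u)\,e^{\lambda^2v}}{\cosh\lambda u-1}.$$

Take $\lambda=t/(2\sqrt v+2t)$ and $\theta=t^2/4$. Then $\lambda u=2\theta$ and $\lambda^2(v+u)\le\theta$. The bound is thus at most $N\theta e^\theta/(2\sinh^2\theta)$, which is at most $2Ne^{-\theta/2}$ for $\theta\ge1$. For $\theta<1$, the right side of (3) exceeds $N$ and the claim is trivial. □

PROOF OF THEOREM 1. We may assume that $B\Gamma$ exceeds a large universal constant, as otherwise the bound is trivial. Put $G=\sqrt{g^2N\rho B}$. Since $N>B/(4c)$,

$$\min\{gN,\ \max\{g^2N,G\}\}\ge B\Gamma/4.\tag{4}$$

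Consider the scales $v=2^jgN<2N$ with $j\ge0$. The events $\mathcal K_v$ cover all outcomes. By (2) with $t=\sqrt{v/8}$, we have $P(\mathcal K_v,\ N_\star\le v/8)\le e^{-v/64}$, and these terms sum to $O(e^{-gN/64})$. It remains to bound the error on the events $\mathcal K_v'=\mathcal K_v\cap\{N_\star>v/8\}$.

*Lost rounds.* Let $i^*$ be the least $i\ge0$ with $N2^{-i}\le N_\star$. On $\mathcal K'_v$ we have $2^{i^*}<16N/v$. Call a round $i\le i^*$ *lost* if $\star$ enters it with all its $N_\star$ tickets and keeps fewer than $\min\{N_\star,N2^{-i}\}$. If no round is lost, then $\star$ holds every ticket after round $i^*$ and is returned.

Let $H$ be the set of rivals in round $i$ that are at least as fit as $\star$. If the round is lost, then $H\ne\emptyset$ and $N_\star+\sum_{x\in H}N_x>N2^{-i}$. Hence

$$\sum_{x\in H}\max\{N_x,N_\star\}>N2^{-i-1}.\tag{5}$$

*One scale and one round.* Fix $v$ and $i$, and define

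$$\alpha=\frac{gN}{4\sqrt v},\qquad\beta^2=\frac{\rho Bv}{64N}\Big(\frac32\Big)^{i-1},\qquad s=\max\{\alpha,\beta\}.$$

Let $\zeta=\beta$ if $\beta>\alpha$, and $\zeta=0$ otherwise, so that $\alpha+\zeta\ge s$. On $\mathcal K_v'$, if $\star$ enters the round with all its tickets, its check budget $b$ satisfies $\rho b\ge\beta^2$. By this and (2), outside an event of probability at most $Ae^{-s^2}+e^{-s^2/72}$ we have

$$W_\star\ge\zeta\qquad\text{and}\qquad\sqrt{N_\star}>\sqrt\Lambda-s/3.\tag{6}$$

Under (6), each $x\in H$ has $W_x\ge w_x:=(\sqrt{N_\star}-\sqrt{N_x}+\zeta)_+$. Given the votes, the probability that $x$ is checked in round $i$ and scores at least $w_x$ is at most $Ae^{-w_x^2}$. Ticket holders have $N_x\ge1$, so $\max\{N_x,N_\star\}\le N_x(1+w_x)^2$. Also, $(1+w)^2e^{-w^2}\le3e^{-w^2/2}$ for $w\ge0$. The conditional expected contribution of $x$ to (5), on the event (6), is therefore at most $3AN_xe^{-w_x^2/2}$.

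By the second inequality in (6), each rival either is counted in (3) with $t=s/3$ or has $w_x\ge s/3$. Restricted to $\mathcal K'_v$ and (6), the sum in (5) thus has expectation at most

$$3A\big(2Ne^{-s^2/72}+Ne^{-s^2/18}\big)\le9ANe^{-s^2/72}.$$

Markov's inequality, together with the exceptional event above, gives

$$P(\mathcal K_v',\ \text{round $i$ is lost})\le19A\,2^ie^{-s^2/72}.\tag{7}$$

*Summation.* Suppose first that $G\ge g^2N$. The product $\alpha\beta=\frac G{32}(3/2)^{(i-1)/2}$ does not depend on $v$. Doubling $v$ halves $\alpha^2$ and doubles $\beta^2$. For fixed $i$, the values of $s^2$ therefore form at most two doubling sequences, each starting at or above $\alpha\beta$. Hence $\sum_ve^{-s^2/72}\le4e^{-\alpha\beta/72}$. Since $(3/2)^{(i-1)/2}\ge1+(i-1)/5$ and $G$ is large, the sum of (7) over $v$ and $i$ is $O(Ae^{-G/2304})$.

Suppose instead that $G<g^2N$, and put $k=N/v$. Only rounds with $2^i<16k$ can be lost, and $s^2\ge\alpha^2=kg^2N/16$. Scale $v$ thus contributes $O(Ak\,e^{-kg^2N/1152})$. The values of $k$ form a doubling sequence that starts above $1/2$, so the total is $O(Ae^{-g^2N/2304})$. In both cases (4) completes the proof. □

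### 4.2 Combining the Three Phases

RootFix uses Select to choose corrections, and uses the chosen corrections to help check positions. It is given only the budget and the three costs.

> **Algorithm 1: RootFix**
>
> **Correct$(x,b)$:** Run Select with budget $b$. The votes are Fix tasks at $x$, with No-Fix as abstention. The check is the binary Verify check.
>
> **Inspect$(x,b)$:**
> 1. Spend $b/3$ on a binary check of $x$ by Fix tasks, counting any correction as yes. Call the score $W_1$.
> 2. Let $y=\text{Correct}(x,b/3)$.
> 3. Spend $b/3$ on a binary Verify check of $(x,y)$. Call the score $W_2$, with $W_2=0$ if there is no $y$.
> 4. Return $\max\{W_1,W_2\}$.
>
> **Main:** Run Select with budget $B/2$, Find votes and the check Inspect, obtaining $x^*$. Output $x^*$ and Correct$(x^*,B/2)$.

To state its guarantee, let $\rho_Y=\Delta_Y^2/c^Y$ and $\rho_Z=\Delta_Z^2/c^Z$, and define

$$R_{\rm fix}=\Gamma(h,c^Y,\rho_Z),\qquad\rho_{\rm pos}=\max\{\rho_Y,\min\{\rho_Z,R_{\rm fix}\}\},$$

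$$R=\min\{\Gamma(g,c^X,\rho_{\rm pos}),\ R_{\rm fix}\}.\tag{8}$$

**THEOREM 2.** *Under Assumptions 1–4, for every $B$, RootFix errs with probability at most $Ce^{-BR/C}$.*

PROOF. Dividing $\rho$ by a constant $C\ge1$ divides $\Gamma$ by at most $\sqrt C$. By Theorem 1, Correct$(x^t,b)$ therefore misses $y^t$ with probability at most $Ce^{-bR_{\rm fix}/C}$. This holds conditionally on the past, because the assumptions do.

We claim that Inspect is a check of rate $\rho_{\rm pos}/C$ and constant $C$. At a wrong position every pair is wrong, so $P(\max\{W_1,W_2\}\ge t)\le2e^{-t^2}$. At $x^t$, we have $W_1^2\ge\rho_Yb/48$ except with probability $2e^{-\rho_Yb/48}$. We also have $W_2^2\ge\rho_Zb/48$ except with probability $Ce^{-bR_{\rm fix}/C}+2e^{-\rho_Zb/48}$. The first estimate proves the claim when $\rho_{\rm pos}=\rho_Y$, and the second proves it otherwise.

Theorem 1 now bounds $P(x^*\ne x^t)$. Adding the error of the final call to Correct gives the result. □

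## 5. THEORETICAL EVALUATION

We now compare RootFix with all possible algorithms, and then study the leading constant. For an integer $L\ge0$ and $0\le g<1$, define

$$I_L(g)=-\frac{L\ln(1-g)+\ln(1+Lg)}{L+1}=\int_0^g\frac{Lu\,du}{(1-u)(1+Lu)}.$$

This is the Kullback–Leibler divergence $\mathrm{KL}(Q\|P)$, where $Q$ is uniform on $L+1$ points and $P$ mixes $Q$ with a point mass of weight $g$. The integral gives

$$\frac{Lg^2}{2(1+Lg)}\le I_L(g)\le\frac{\min\{Lg^2/2,\ g\}}{1-g}.\tag{9}$$

### 5.1 Cost versus Accuracy

The next bound allows the algorithm to know the margins, to order its tasks freely, and to query candidates that nobody has proposed.

**THEOREM 3.** *For every algorithm and every $B$, there is a crowd satisfying Assumptions 1–4, with independent answers from fixed distributions, on which the error probability is at least $\frac14e^{-CBR}$.*

PROOF. Take $k$ positions with $m$ corrections each, where $km\ge2$. For each pair $(x,y)$, define a crowd $P_{xy}$ whose true answer is $(x,y)$.

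- Find returns $x$ with probability $g$, and otherwise a uniform position.
- Fix at $x$ gives a correction with probability $(1+\Delta_Y)/2$. That correction is $y$ with probability $2h$, and otherwise uniform. Fix elsewhere gives a uniform correction with probability $1/2$.
- Verify accepts $(x,y)$ with probability $(1+\Delta_Z)/2$, and other pairs with probability $1/2$.

These crowds satisfy Assumptions 1–4. Let $Q$ be a reference crowd with uniform positions, uniform corrections and fair Verify votes. Its Fix workers give a correction with probability $1/2$ if $k\ge2$, and $(1+\Delta_Y)/2$ if $k=1$.

A given Fix task has different laws under $Q$ and $P_{xy}$ for at most a fraction $1/k$ of the pairs. For a Verify task, the fraction is at most $1/(km)$. By the chain rule, the divergence $\mathrm{KL}(Q\|P_{xy})$ between transcripts, averaged over pairs, is at most $BJ$, where

$$J=\max\left\{\frac{I_{k-1}(g)}{c^X},\ \frac{\mathbb I(k\ge2)I_1(\Delta_Y)+I_{m-1}(2h)}{k\,c^Y},\ \frac{I_1(\Delta_Z)}{km\,c^Z}\right\}.$$

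Let $\bar p$ and $\bar q$ be the averages over pairs of the probability that the output differs from $(x,y)$, under $P_{xy}$ and $Q$ respectively. Then $\bar q\ge1-1/(km)$. By data processing and convexity, $BJ$ is at least the divergence between Bernoulli laws with means $\bar q$ and $\bar p$. That divergence is at least $\bar q\ln(1/\bar p)-\ln2$. Thus

$$\ln(1/\bar p)\le\frac{km}{km-1}(BJ+\ln2),\tag{10}$$

and in particular $\bar p\ge\frac14e^{-2BJ}$.

It remains to choose $k$ and $m$. For any $g,c,\rho$, some integer $n\ge2$ satisfies

$$\max\big\{\min\{(n-1)g^2,g\}/c,\ \rho/n\big\}\le\Gamma(g,c,\rho).\tag{11}$$

Indeed, take $n$ large if $\Gamma=g/c$, and $n=\max\{2,\lceil\sqrt{\rho c}/g\rceil\}$ otherwise.

Let $m_0$ satisfy (11) for $(h,c^Y,\rho_Z)$. By (9), the choice $(k,m)=(1,m_0)$ gives $J\le CR_{\rm fix}$. Alternatively, take $m=1$ if $\rho_Z\le R_{\rm fix}$, and $m=m_0$ otherwise. The last two terms of $J$ are then at most $C\rho_{\rm pos}/k$. Choosing $k$ by (11) for $(g,c^X,\rho_{\rm pos})$ gives $J\le C\,\Gamma(g,c^X,\rho_{\rm pos})$. The better of the two choices has $J\le CR$. □

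By Theorems 2 and 3, under Assumptions 1–4 the least budget that guarantees error at most $\delta\le1/8$ is

$$\Theta\big(R^{-1}\ln(1/\delta)\big),$$

with universal constants. Two cases with unit costs illustrate this formula.

**Both signals are needed.** Let $g\le1/16$, $h=1/4$ and $\Delta_Y=\Delta_Z=\sqrt g$. Then $R=g^{3/2}$. Setting the two checking margins to zero gives $R=g^2$. Now keep the checks, but weaken Assumption 1 to say only that $x^t$ has probability at least $g$. In the proof above we may then make Find exactly uniform on $k=\lfloor1/g\rfloor$ positions and take $m=1$. The first term of $J$ disappears, and $J=O(g^2)$. Removing either signal therefore multiplies the budget by $\Omega(g^{-1/2})$.

**The law nests.** If $\Delta_Y=0$, $h\le\Delta_Z$ and $g^2\le h\Delta_Z$, then

$$R=(g^2)^{1/2}(h^2)^{1/4}(\Delta_Z^2)^{1/4}.$$

### 5.2 Task Allocation

The constants above are large. We now find the correct constant for the job of the first two phases of BudgetFix, which is to locate $x^t$ using Find and Fix tasks. This requires a precise measure of the evidence that votes give against each candidate.

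Return to the setting of Section 4.1, and pad the candidate set with as many never-named rivals as needed. For $L\ge1$, define the total lead of the best $L$ other candidates over $x$:

$$D_L(x)=\max_{|F|=L,\ x\notin F}\ \sum_{j\in F}(N_j-N_x).$$

**THEOREM 4.** *For $N$ possibly dependent votes of margin $g\in[0,1)$, every $L\ge1$ and every $\lambda\ge0$,*

$$\mathbb E\,e^{\lambda D_L(\star)}\le\Big(1+\frac1L\Big)^L\left(\frac{L(1-g)e^\lambda+(1+Lg)e^{-L\lambda}}{L+1}\right)^N.$$

*For each $L$, the factor $(1+1/L)^L$ cannot be replaced by a smaller constant.*

PROOF. Let $\psi(y)=(Le^y+e^{-Ly})/(L+1)$, which increases on $[0,\infty)$ from $\psi(0)=1$. Direct expansion gives

$$\psi(y+\lambda)=\psi(y)\psi(\lambda)+\psi'(y)\psi'(\lambda)/L,\qquad e^{-L\lambda}+\psi'(\lambda)=\psi(\lambda).\tag{12}$$

Give the rivals independent auxiliary variables $U_j$ with $P(U_j\le u)=u^L$ on $[0,1]$, and set

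$$V=\mathbb E_U\max_{|F|=L,\ \star\notin F}\ \prod_{j\in F}U_je^{\lambda(N_j-N_\star)}.$$

Initially $V\le1$. Since $\mathbb EU_j=L/(L+1)$, we always have $V\ge(1+1/L)^{-L}e^{\lambda D_L(\star)}$. Let $V_j$ be the same expectation restricted to the event that $j$ belongs to the maximising set. That set is almost surely unique, so $\sum_jV_j=LV$.

Fix a rival $j$ and condition on the other auxiliary variables. The maximum has the form $w\max\{U_je^y,1\}$ with $w>0$. Integration over $U_j$ gives

$$\mathbb E\max\{U_je^y,1\}=\psi(y_+),\qquad\mathbb E\big[U_je^y\,\mathbb I(U_je^y>1)\big]=\psi'(y_+).$$

A vote for $j$ replaces $y$ by $y+\lambda$, and $(y+\lambda)_+\le y_++\lambda$. By (12), it changes $V$ to at most $\psi(\lambda)V+\psi'(\lambda)V_j/L$. A vote for $\star$ multiplies $V$ by $e^{-L\lambda}$, and an abstention leaves $V$ unchanged.

Write $p=p_n(\star)$. Each rival has probability at most $p-g$, so the conditional expectation of the new value is at most

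$$\big[pe^{-L\lambda}+(1-p)\psi(\lambda)+(p-g)\psi'(\lambda)\big]V=\big[\psi(\lambda)-g\psi'(\lambda)\big]V.$$

The last bracket is the fraction in the theorem. Iterating $N$ times proves the inequality.

For sharpness, take $g=0$, $N=L$, and independent uniform votes over a growing number of candidates. Then $D_L(\star)=L$ with probability tending to one, and $e^{\lambda L}/\psi(\lambda)^L\to(1+1/L)^L$ as $\lambda\to\infty$. □

At $\lambda_L=\frac1{L+1}\ln\frac{1+Lg}{1-g}$, the fraction equals $e^{-I_L(g)}$. Therefore

$$\mathbb E\exp\{\lambda_LD_L(\star)+NI_L(g)\}\le e.\tag{13}$$

In particular, keeping only the $L$ most reported positions loses $x^t$ with probability at most $e^{1-NI_L(g)}$. This bounds the loss from the cap $K_{\max}$ of BudgetFix, which is not included in the error bound of [17]. The case $L=1$, $g=0$ of Theorem 4 also extends the filter bound $2e^{-N\varepsilon^2/2}$ of [17, Theorem 1] to dependent workers.

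Now let $\Delta_Y>0$ and $\kappa=I_1(\Delta_Y)=-\frac12\ln(1-\Delta_Y^2)$, and put

$$a=\frac{g^2}{2c^X},\qquad r=\frac{\kappa}{c^Y},\qquad K=\sqrt{r/a},\qquad\eta=\max\{6/\sqrt K,\ 3gK\}.$$

Let $\mathrm{err}(B)$ be the least worst-case probability of failing to output $x^t$, under Assumptions 1–2, over algorithms that know the margins and use only Find and Fix tasks.

**THEOREM 5.** *If $\eta<1$, then*

$$(1-\eta)\sqrt{ar}\le\liminf_{B\to\infty}\frac{-\ln\mathrm{err}(B)}B\le\limsup_{B\to\infty}\frac{-\ln\mathrm{err}(B)}B\le(1+\eta)\sqrt{ar}.$$

*The first inequality is achieved by giving half of the budget to Find and then half to Fix.*

Thus the optimal exponent is $(1+o(1))\sqrt{ar}$ as $K\to\infty$ and $gK\to0$. If also $\Delta_Y\to0$, it is asymptotic to $g\Delta_Y/(2\sqrt{c^Xc^Y})$.

PROOF. For the last inequality, apply (10) with $m=1$, $k=\lceil K\rceil+1$ and no Verify term. By (9), the exponent is at most

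$$\max\Big\{\frac{ka}{1-g},\ \frac r{k-1}\Big\}\le\frac{1+2/K}{1-g}\sqrt{ar}\le(1+\eta)\sqrt{ar},$$

since $2/K\le\eta/18$ and $g\le\eta/108$.

*The algorithm.* Set $N=\lfloor B/(2c^X)\rfloor$, $M=\lfloor B/(2c^Y)\rfloor$, $\bar L=\lceil2K\rceil$ and $T=(1-\eta)B\sqrt{ar}$. Buy $N$ Find votes and compute

$$\sigma(x)=\max\Big\{0,\ \max_{1\le L\le\bar L}\big(\lambda_LD_L(x)+NI_L(g)\big)\Big\},\qquad S=\{x:\sigma(x)<T\}.$$

Test the members of $S$ one at a time with Fix tasks. Each keeps its own running sum, to which a correction adds $\ln(1+\Delta_Y)$ and No-Fix adds $\ln(1-\Delta_Y)$. Reject $x$ and move on when its sum falls to $\sigma(x)-T$ or below. After $M$ tasks, output the position under test, if any remains.

*The total evidence required.* We have $\bar Lg\le\eta$ and $1/(1+\eta)>1-\eta$. For large $B$, (9) therefore gives

$$NI_L(g)\ge TL/(2K)\qquad(0\le L\le\bar L).\tag{14}$$

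A position with $D_{\bar L}(x)\ge0$ thus has $\sigma(x)\ge T$. It follows that $S$ contains only reported positions and that its size $k$ is at most $\bar L$.

If $k\ge2$, every $x\in S$ has $D_{k-1}(x)\ge\sum_{j\in S}(N_j-N_x)$, and these lower bounds sum to zero over $x\in S$. Hence $\sum_{x\in S}\sigma(x)\ge kNI_{k-1}(g)$, which also holds for $k=1$. By (14),

$$\sum_{x\in S}(T-\sigma(x))\le kT\Big(1-\frac{k-1}{2K}\Big)\le\frac{TK}2\Big(1+\frac1{2K}\Big)^2.\tag{15}$$

Here $TK=(1-\eta)Br$, $M\kappa=Br/2-O(1)$ and $(1+\frac1{2K})^2\le1+\eta/18$. For large $B$, the right side of (15) is therefore at most $(1-\eta/2)M\kappa-\bar L$, and $M\kappa\ge TK/2$.

*Losing the true position.* At $x^t$, the exponential of minus the running sum is a nonnegative supermartingale, by Assumption 2. By the maximal inequality, given the votes, $x^t$ is excluded from $S$ or rejected with probability at most $e^{\sigma(x^t)-T}$. By (13), the unconditional probability is at most $(1+e\bar L)e^{-T}$.

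*Running out of tasks.* Any other error requires all $M$ tasks to be spent on wrong positions. Each rejection overshoots its threshold by less than $1$. By the bound on (15), the $M$ increments then total at least $-(1-\eta/2)M\kappa$.

At a wrong position, each increment has conditional mean at most $-\kappa$. It lies in an interval whose squared length is at most $4\Delta_Y^2/(1-\Delta_Y^2)\le9\kappa$. Apply the Azuma–Hoeffding inequality, counting unused tasks and tasks at $x^t$ as increments equal to $-\kappa$. The probability of this error is at most

$$e^{-\eta^2M\kappa/18}\le e^{-\eta^2KT/36}\le e^{-T}.$$

The total error is at most $(2+e\bar L)e^{-T}$ for all large $B$, uniformly over crowds. □

## 6. CONCLUSIONS

We asked what the FFV model gains from having both a plurality signal and a majority signal. Under Assumptions 1–4, the optimal worst-case budget has order $R^{-1}\ln(1/\delta)$, with $R$ given by (8), and RootFix attains it without knowing the margins. The gain over either signal alone can be polynomial, because a crowd with few serious candidates is cheap to check and a crowd with many gives an informative vote. For locating the mistake in the limiting regime of Theorem 5, the exponent is asymptotic to the geometric mean of the two rates, and an equal split of the budget is asymptotically optimal.

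These results are theoretical. We have not tested RootFix on a live crowd, and the constants in Theorems 1 and 2 are too large to recommend practical budgets. The leading constant for all three phases, and for unknown margins, remains open.
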